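# Rounding Fractional Covers and Sudakov Minoration for Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering numbers are among the oldest tools of learning theory, but their sequential version, which governs online learning, is less well understood. Two properties that have been missing for real-valued classes are (i) a Sudakov minoration with no loss in the horizon, and (ii) the equivalence of covers and fractional covers. Block, Dagan and Rakhlin '21 proved horizon-free bounds for fractional covers and left (ii) open. We show that for every bounded class and on every tree, the fractional and the ordinary sequential $\ell_2$ entropies agree up to universal constants in scale and value. This gives the sequential Sudakov minoration, and the Mendelson–Vershynin bound for the sequential covering numbers of Rakhlin, Sridharan and Tewari. The proof is a deterministic online procedure that rounds any mixture of predictors to a short list. It also yields a dual characterization of sequential entropy by mutual information.

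## 1 Introduction

### 1.1 Motivation

In statistical learning, covering numbers, scale-sensitive dimensions and Rademacher averages are linked by sharp inequalities. Rakhlin, Sridharan and Tewari [1], [2] built a parallel theory for online learning, in which a binary tree $\mathbf z$ of depth $n$ replaces the sample. Its main quantities are the covering number $N(\delta,\mathcal F,\mathbf z)$, the dimension $\mathrm{fat}_\delta(\mathcal F)$ and the Rademacher complexity $\mathcal R_n(\mathcal F)$, defined in Sections 1.4 and 2. The last of these equals the average minimax regret under absolute loss up to a factor of two.

Classical entropy bounds usually start from a maximal separated set, which is automatically a cover. On a tree the distance between two functions depends on the path, and this argument fails. Two difficulties result.

**A. Entropy bounds grow with the horizon.** On a sample, the $\ell_2$ entropy at scale $\delta$ is at most $C\,\mathrm{fat}_{c\delta}\log(2/\delta)$, whatever the sample size [3]. Sudakov's minoration [4] likewise bounds entropy by a random average without logarithmic loss. The basic sequential estimates are the following.

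**Theorem 1** ([1]; [2, Section 3 and Proposition 9]). *Let $\mathcal F\subseteq[0,1]^{\mathcal Z}$. For all $\delta\in(0,1]$, $\alpha>0$ and trees $\mathbf z$ of depth $n$,*

$$\log N(\delta,\mathcal F,\mathbf z)\le \mathrm{fat}_\delta(\mathcal F)\log\frac{2en}{\delta},\qquad \alpha\sqrt{\frac{\min\{\mathrm{fat}_\alpha(\mathcal F),n\}}{n}}\le4\sqrt2\,\mathcal R_n(\mathcal F).$$

At a fixed accuracy, the first bound diverges as $n\to\infty$. The question of removing $n$ was raised in [1].

**B. Horizon-free bounds concern a relaxed notion of cover.** A *fractional* cover is a random predictor that is close to each function with a prescribed probability. Let $N'$ denote the corresponding covering number.

**Theorem 2** ([5, Theorem 13 and Proposition 16]). *Let $\mathcal F\subseteq[0,1]^{\mathcal Z}$. For all $\delta\in(0,1]$ and all trees $\mathbf z$,*

$$\log N'(\delta,\mathcal F,\mathbf z)\le3\,\mathrm{fat}_{c\delta}(\mathcal F)\log\frac C\delta,\qquad \log N'(\delta,\mathcal F,\mathbf z)\le C\sum_{i\ge1}i\,\mathrm{fat}_{c2^i\delta}(\mathcal F).$$

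On a sample the relaxation changes nothing, since $N(2\delta)\le N'(\delta)\le N(\delta)$. Block, Dagan and Rakhlin [5, after Lemma 8] left open whether such a result holds on trees.

The obvious attempt is to sample from the fractional cover, as in Newman's removal of public randomness [6]. A union bound over $2^n$ paths and $(2/\delta)^n$ representative vectors per path gives

$$N(2\delta,\mathcal F,\mathbf z)\le1+n\log(4/\delta)\,N'(\delta,\mathcal F,\mathbf z).\tag{1}$$

This bound again diverges with the horizon.

### 1.2 This paper

We prove that $\log N(C\delta)\le C\log N'(\delta)$ on every tree, with no assumption on the dimension of the class. This answers the question of [5] up to universal constants in the entropy. It follows that the sequential Mendelson–Vershynin and Sudakov inequalities hold for ordinary covers. Example 1 shows that the latter is sharp in a case where both Theorem 1 and (1) diverge. Section 4 gives a dual description of sequential entropy that can take the place of separated sets.

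### 1.3 Further related literature

Fractional covers were introduced for binary classes by Alon et al. [7]. Judging from its title, the recent preprint of Shao and Tao [8] treats horizon-free covers in that setting. We have not consulted its statements, and we claim no priority for the binary case of Corollary 1(a) or for other dimension bounds it may contain. Our main theorem compares the two covering numbers directly, class by class and tree by tree.

Several ingredients have precedents. Comparing mixtures with two-part codes is a theme of minimum description length theory [9]. Our predictors, however, must be causal and never observe the target. Running a mean while discarding trajectories that stray is related to filtering in online robust mean estimation [10]. The Gaussian tests in Appendix B are a soft form of the random filters used in nearest neighbor search [11].

### 1.4 Notation

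A *path* is a vector $\epsilon\in\{\pm1\}^n$. A *tree* $\mathbf v$ of depth $n$ assigns a label $v_t(\epsilon_1,\dots,\epsilon_{t-1})$ to each round $t\le n$ and each history. We write $\mathbf v(\epsilon)$ for the vector of labels along $\epsilon$. For a $\mathcal Z$-valued tree $\mathbf z$, the vector $f(\mathbf z(\epsilon))$ is obtained by applying $f$ to each label. With $\epsilon$ uniform,

$$\mathcal R_n(\mathcal F)\triangleq\sup_{\mathbf z}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{t=1}^n\epsilon_tf(z_t(\epsilon)).$$

The dimension $\mathrm{fat}_\alpha(\mathcal F)$ is the largest depth of a $\mathcal Z$-valued tree $\mathbf z$ and a real tree $\mathbf s$ such that every path $\epsilon$ has an $f\in\mathcal F$ with $\epsilon_t(f(z_t(\epsilon))-s_t(\epsilon))\ge\alpha/2$ for all $t$.

Norms are Euclidean and not normalized, and $\mathrm{Var}_\rho X\triangleq\mathbb E_\rho\|X-\mathbb E_\rho X\|^2$. Logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change between statements.

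## 2 Main results

**Definition 1** (Cover). A set $V$ of real trees is a *$\delta$-cover* of $\mathcal F$ on $\mathbf z$ if for every $f\in\mathcal F$ and every path $\epsilon$, some $\mathbf v\in V$ satisfies

$$\|f(\mathbf z(\epsilon))-\mathbf v(\epsilon)\|\le\delta\sqrt n.\tag{2}$$

The least size of a $\delta$-cover is $N(\delta,\mathcal F,\mathbf z)$.

**Definition 2** (Fractional cover). A probability measure $\mu$ on real trees is a *fractional $\delta$-cover of size $\gamma$* if for every $f$ and $\epsilon$, the trees satisfying (2) have measure at least $1/\gamma$. The infimum of these sizes is $N'(\delta,\mathcal F,\mathbf z)$.

**Theorem 3.** *For every nonempty $\mathcal F\subseteq[0,1]^{\mathcal Z}$, every tree $\mathbf z$ and every $\delta>0$,*

$$c\log N(C\delta,\mathcal F,\mathbf z)\le\log N'(\delta,\mathcal F,\mathbf z)\le\log N(\delta,\mathcal F,\mathbf z).$$

**Corollary 1.** *Let $\mathcal F\subseteq[0,1]^{\mathcal Z}$ be nonempty, let $\mathbf z$ have depth $n$, and let $\delta\in(0,1]$. Then:*

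*(a)* $\ \log N(\delta,\mathcal F,\mathbf z)\le C\,\mathrm{fat}_{c\delta}(\mathcal F)\log(2/\delta)$.

*(b)* $\ \log N(\delta,\mathcal F,\mathbf z)\le C\sum_{i\ge1}i\,\mathrm{fat}_{c2^i\delta}(\mathcal F)$.

*(c) (Sequential Sudakov minoration)*

$$\delta\sqrt{\frac{\log N(\delta,\mathcal F,\mathbf z)}{n}}\le C\,\mathcal R_n(\mathcal F).$$

**Remark 1.** If $\mathrm{fat}_\delta=O(\delta^{-p})$ for some $p>0$, then (b) gives entropy $O(\delta^{-p})$ uniformly in $n$, with no logarithmic factor. This is a sequential counterpart of the theorem of Rudelson and Vershynin [12].

Theorem 3 comes from a statement about mixtures that involves no function class.

**Theorem 4** (Rounding). *Let $\mu$ be a finitely supported probability measure on $\mathbb R^d$-valued trees of depth $n$, and let $\lambda>0$. There are trees $\mathbf v^1,\mathbf v^2,\dots$ such that for every path $\epsilon$ and every $u\in(\mathbb R^d)^n$, some index $\ell$ satisfies*

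$$\log\ell+\lambda\|u-\mathbf v^\ell(\epsilon)\|^2\le C\Big(1-\log\mathbb E_{\omega\sim\mu}\,e^{-\lambda\|u-\omega(\epsilon)\|^2}\Big).\tag{3}$$

**Remark 2.** The constant depends on neither $n$ nor $d$. The theorem therefore applies to any loss $\|\psi(y)-\psi(y')\|^2$ on a finite label set $\mathcal Y$. Indeed, moving each prediction to a nearest point of $\psi(\mathcal Y)$ at most doubles its distance to every point of $\psi(\mathcal Y)$. This covers the zero-one loss with any number of labels, the absolute loss on a grid, and the squared Hellinger distance.

**Example 1.** Let $\mathcal Z$ be the unit ball of $\ell_2$, and let $\mathcal F$ consist of the maps $z\mapsto(1+\langle w,z\rangle)/2$ with $\|w\|\le1$. Orthogonality of martingale differences gives $\mathcal R_n(\mathcal F)\le1/(2\sqrt n)$. Hence Corollary 1(c) bounds the entropy by $C\delta^{-2}$ on every tree.

For a matching lower bound, let $d$ divide $n$, and repeat each of $d$ orthonormal vectors $n/d$ times on every path. Take $w\in\{\pm d^{-1/2}\}^d$ and $\delta=1/(4\sqrt d)$. Two such $w$ covered by the same vector differ in at most $d/4$ coordinates. By Hoeffding's inequality, one vector covers at most a fraction $e^{-d/8}$ of them. So the entropy is at least $d/8=\delta^{-2}/128$.

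*Table 1: Entropy in Example 1, up to constants.*

| Method | Bound | Limit as $n\to\infty$ |
|---|---|---|
| Theorem 1 | $\delta^{-2}\log(n/\delta)$ | $\infty$ |
| Theorem 2 and sampling | $\delta^{-2}+\log n$ | $\infty$ |
| Corollary 1 | $\delta^{-2}$ | $\delta^{-2}$ |
| Lower bound | $\delta^{-2}$ | $\delta^{-2}$ |

## 3 Proof outline

We describe the proof of Theorem 4 for $\lambda=1$. Each tree $\mathbf v^\ell$ is the output of one decoder on a different message. The decoder sees the predictions of all trees $\omega$ in the support of $\mu$, round by round. The message is chosen with knowledge of $u$ and of the whole path.

The decoder holds a distribution $\nu$, initially $\mu$, and predicts a trimmed $\nu$-mean. Each symbol of the message selects a stopping time and a function $g\ge0$ with $\mathbb E_\nu g=1$. At that time the decoder replaces $\nu$ by $g\nu$. We measure progress at time $s$ by

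$$\Phi(\nu,s)=-\log\mathbb E_\nu\exp\big(-\|u-\omega\|^2_{\text{after time }s}\big)\ge0.$$

It suffices to find, in each phase, a symbol whose description length and prediction error are both at most a constant times the decrease of $\Phi$. Let $\rho$ be $\nu$ tilted by the exponential above. There are three situations.

1. Much of $\rho$ strays from the mean while $\nu$ is still concentrated. The time at which this happens may be expensive to name. We chain it through dyadic approximations, on a clock given by the spread of $\nu$. For some $k$, the $k$th link takes $O(k)$ bits to name and lowers $\Phi$ by $\Omega(k)$.

2. The distribution $\nu$ spreads out, and $\rho$ has moved away from $u$. Then the passage of time already lowers $\Phi$ enough.

3. The distribution $\nu$ spreads out, but $\rho$ stays concentrated. We split the covariance of $\nu$ into dyadic spectral bands. Band $j$ has dimension at most $2^j$, so removing randomness inside it costs $O(j)$ bits. Its eigenvalues are at most $2^{1-j}$, so detecting a shift of the mean inside it gains $\Omega(j)$ bits.

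In the first and third situations, a scale that is expensive to describe is proportionally informative. This removes the factor $n$ from (1). The details are in Appendices B and C.

## 4 Additional result: duality with mutual information

Let $U=(f,\epsilon)$ have a finitely supported law $\pi$ on $\mathcal F\times\{\pm1\}^n$. Define

$$J(\delta)\triangleq\sup_\pi\ \inf\Big\{I(U;\mathbf V):\ \mathbb E\|f(\mathbf z(\epsilon))-\mathbf V(\epsilon)\|^2\le n\delta^2\Big\},$$

where $\mathbf V$ ranges over finitely valued random real trees coupled with $U$. The inner infimum is a rate-distortion function whose reproductions are causal predictors.

**Theorem 5.** *Under the assumptions of Theorem 3,*

$$J(\delta)\le\log N(\delta,\mathcal F,\mathbf z),\qquad\log N(C\delta,\mathcal F,\mathbf z)\le C\big(1+J(\delta)\big).$$

Thus a large sequential entropy is always certified by one prior on functions and paths, as a large metric entropy is certified by one separated set. The proof is in Appendix D.

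## 5 Conclusion

Fractional and ordinary sequential $\ell_2$ covers have the same entropy up to universal constants. As a result, the Sudakov and Mendelson–Vershynin inequalities carry over to online learning with no loss in the horizon. Our constants are large. We do not determine whether the stronger inequality $N(C\delta)\le N'(\delta)$ holds, and we do not treat the supremum norm.

---

# Appendix

Appendix A collects standard tools. Appendix B shows how to distinguish a concentrated distribution from a spread one using a fixed list of tests. Appendix C builds the decoder and proves Theorem 4. Appendix D derives the results on covering numbers.

## A Preliminaries

**Definition 3** (Test). Let $\nu$ be a probability measure on a finite set $\Omega$. A *test* for $\nu$ is a function $g:\Omega\to[0,\infty)$ with $\mathbb E_\nu g=1$.

**Lemma 1** (Nets for half-spaces [13], [14]). *Let $P$ be a probability measure concentrated on a Borel set $A\subseteq\mathbb R^d$, and let $\eta\in(0,1)$. There is a subset of $A$ with at most $Cd\eta^{-1}\log(2/\eta)$ points that meets every closed half-space of $P$-measure at least $\eta$.*

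**Lemma 2** (Gibbs inequality). *For probability measures $\rho,\mu$ and a real function $h$ on a finite set,*

$$-\log\mathbb E_\mu e^{-h}\le D_{\mathrm{KL}}(\rho\|\mu)+\mathbb E_\rho h.$$

## B Testing for concentration

**Proposition 1.** *Let $\nu$ be a probability measure on a finite set $\Omega$, and let $X$ map $\Omega$ to a Hilbert space, with*

$$\|X\|\le5,\qquad\mathbb E_\nu X=0,\qquad\tfrac34\le\mathbb E_\nu\|X\|^2\le1.$$

*There is a finite list of tests $g_1,g_2,\dots$, depending only on $(\nu,X)$, with the following property. For every probability measure $\rho\ll\nu$ with $\mathrm{Var}_\rho X\le1/20$, some index $r$ satisfies*

$$\log\mathbb E_\rho g_r\ge c\log(2r).$$

*Proof.* Work in the finite-dimensional span of $X(\operatorname{supp}\nu)$. There the covariance operator of $X$ under $\nu$ is positive definite and has trace at most one. For $j\ge1$, let $E_j$ be the sum of its eigenspaces with eigenvalues in $(2^{-j},2^{1-j}]$. These subspaces decompose the span orthogonally, and $\dim E_j\le2^j$. Let $X_j$ be the projection of $X$ on $E_j$. We consider only the finitely many $j$ with $E_j\ne\{0\}$.

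**The list.** The tests are arranged in levels.

- Level $0$ contains the single test $1+(\mathbb E_\nu\|X\|^2-\|X\|^2)/25$.
- For $1\le j\le1500$, level $j$ contains the tests $1\pm\langle b,X\rangle/5$, where $b$ runs over an orthonormal basis of $E_j$.
- For $j>1500$, level $j$ is built as follows.

For each integer $1\le\sigma\le j2^{j/2}$ and each $\theta\in E_j$, put

$$\varphi_{\sigma,\theta}\triangleq\exp\Big(\langle\theta,X_j\rangle-\frac{5\sigma}8\|X_j\|^2\Big),\qquad A_{j,\sigma}\triangleq\big\{\theta\in E_j:\mathbb E_\nu\varphi_{\sigma,\theta}\le8e^{j/80}\big\}.$$

Let $P_\sigma$ be the Gaussian law $\mathcal N(0,\sigma I)$ on $E_j$. If $P_\sigma(A_{j,\sigma})>0$, apply Lemma 1 to $P_\sigma(\cdot\mid A_{j,\sigma})$ with $\eta_j=e^{-j/10}/16$, and call the resulting set $\Theta_{j,\sigma}$. Otherwise let $\Theta_{j,\sigma}$ be empty. Level $j$ contains the tests $\varphi_{\sigma,\theta}/\mathbb E_\nu\varphi_{\sigma,\theta}$ for all $\sigma$ and all $\theta\in\Theta_{j,\sigma}$. Their number is at most $Cj^22^{3j/2}e^{j/10}=O(4^j)$.

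List the levels in increasing order. A test at level $j$ then has index at most $C4^j$. It therefore suffices to find, at some level $j$, a test with $\log\mathbb E_\rho g\ge c(j+1)$.

**Choice of a level.** Let $\Delta=\mathbb E_\rho X$. If $\|\Delta\|^2\le1/2$, then $\mathbb E_\rho\|X\|^2\le11/20$. The test at level $0$ has $\mathbb E_\rho g\ge1+1/125$, and we are done.

Otherwise, write $\Delta_j=\mathbb E_\rho X_j$. Since $\rho\ll\nu$, orthogonality gives

$$\sum_j\big(\|\Delta_j\|^2-5\,\mathrm{Var}_\rho X_j\big)>\frac14>\sum_{j\ge1}\frac{2^{-j/2}}{10}.$$

Hence some $j$ satisfies

$$\|\Delta_j\|^2\ge5\,\mathrm{Var}_\rho X_j+\frac{2^{-j/2}}{10}.\tag{4}$$

If $j\le1500$, some basis vector $b$ of $E_j$ has $\langle b,\Delta\rangle^2\ge2^{-3j/2}/10$. One of its two tests then has $\log\mathbb E_\rho g\ge c$, as required.

**Large levels.** Suppose $j>1500$, and set

$$\sigma=\Big\lfloor\frac j{10\|\Delta_j\|^2}\Big\rfloor,\qquad h=\sigma\|\Delta_j\|^2.$$

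By (4) and $\|\Delta_j\|^2\le25$, we have $1\le\sigma\le j2^{j/2}$ and $j/10-25\le h\le j/10$.

Let $Q=\mathcal N(\sigma\Delta_j,\sigma I)$. The Gaussian moment generating function gives

$$\mathbb E_{\theta\sim Q}\,\mathbb E_\nu\varphi_{\sigma,\theta}=\mathbb E_\nu\exp\Big(\sigma\langle\Delta_j,X_j\rangle-\frac\sigma8\|X_j\|^2\Big).\tag{5}$$

Completing the square shows that the exponent is always at most $2h$. It is at most $h/8$ unless $\langle\Delta_j,X_j\rangle>\|\Delta_j\|^2/8$. By Chebyshev's inequality and (4), this event has $\nu$-probability at most

$$\frac{64\cdot2^{1-j}}{\|\Delta_j\|^2}\le1280\cdot2^{-j/2}.$$

So (5) is at most $e^{j/80}+1280\cdot2^{-j/2}e^{j/5}\le2e^{j/80}$. Markov's inequality gives $Q(A_{j,\sigma})\ge3/4$.

The half-space $H=\{\theta:\langle\theta,\Delta_j\rangle\ge h\}$ has $Q(H)=1/2$, so $Q(H\cap A_{j,\sigma})\ge1/4$. Since $\mathbb E_{P_\sigma}(dQ/dP_\sigma)^2=e^h$, the Cauchy–Schwarz inequality yields

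$$P_\sigma(H\cap A_{j,\sigma})\ge\frac{e^{-h}}{16}\ge\eta_j.$$

Thus $P_\sigma(H\mid A_{j,\sigma})\ge\eta_j$, and some $\theta\in\Theta_{j,\sigma}$ lies in $H$. For this $\theta$, Jensen's inequality and (4) give

$$\log\mathbb E_\rho\varphi_{\sigma,\theta}\ge\langle\theta,\Delta_j\rangle-\frac{5\sigma}8\big(\|\Delta_j\|^2+\mathrm{Var}_\rho X_j\big)\ge h-\frac58\cdot\frac65h=\frac h4.$$

As $\theta\in A_{j,\sigma}$, the normalized test satisfies

$$\log\mathbb E_\rho g\ge\frac h4-\frac j{80}-\log8\ge\frac j{80}-9\ge\frac j{160}.\qquad\blacksquare$$

## C Rounding a mixture

Multiplying all labels by $\sqrt\lambda$, we may assume that $\lambda=1$. Let $\Omega$ be the support of $\mu$.

We pass to continuous time so that stopping rules have no overshoot. Identify $x\in(\mathbb R^d)^n$ with the function on $[0,n)$ that equals $x_k$ on $[k-1,k)$, and write

$$\|x\|_{s,t}^2\triangleq\int_s^t\|x(y)\|^2\,dy.$$

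Along a given path, each $\omega\in\Omega$ is such a function. The decoder will be *causal*: its output on $[0,t)$ depends only on the message and on the restrictions of these functions to $[0,t)$.

### C.1 One phase

A *state* is a pair $(\nu,s)$, where $\nu$ is a probability measure on $\Omega$ and $s\in[0,n)$. From time $s$ onward, define jointly

$$q_t(\omega)\triangleq\min\{\|\omega-m\|_{s,t}^2,16\},\qquad m(t)\triangleq\mathbb E_\nu[\omega(t)\mid q_t(\omega)<16],\qquad a(t)\triangleq\mathbb E_\nu q_t.$$

We call $\omega$ *active* at time $t$ if $q_t(\omega)<16$. Let $S$ be the first time at which the *clock* $a$ equals one, or $S=n$ if there is no such time.

These objects are well defined up to time $S$. While $a(t)\le1$, the active set has mass at least $15/16$. One holds $m$ constant until the next integer time or the next time an element becomes inactive, and there are finitely many such times. The construction is causal, and $q_t$ is continuous and nondecreasing in $t$.

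Let $\tau(x)$ be the first time at which the clock equals $x$, so that $\tau(0)=s$.

**Lemma 3.** *Suppose $S<n$. Let $\Pi$ be the projection onto the ball of radius $4$ in $L^2([s,S);\mathbb R^d)$, and put*

$$X(\omega)\triangleq\Pi(\omega-m)-\mathbb E_\nu\Pi(\omega-m).$$

*Then $(\nu,X)$ satisfies the hypotheses of Proposition 1.*

*Proof.* Let $Y=\Pi(\omega-m)$. Then $\|Y\|^2=q_S$, so $\mathbb E_\nu\|Y\|^2=1$.

Let $Y^\circ(t)=(\omega(t)-m(t))\mathbf 1\{q_t(\omega)<16\}$. We have $\|Y^\circ\|\le4$, and $\mathbb E_\nu Y^\circ=0$ by the definition of $m$. Also $Y=Y^\circ$ outside the event $\{q_S=16\}$, which has mass at most $1/16$. Therefore $\|\mathbb E_\nu Y\|\le8/16$. It follows that $\|X\|\le9/2$ and $3/4\le\mathbb E_\nu\|X\|^2\le1$. $\blacksquare$

A *move* is a pair $(t,g)$ of a stopping time and a test. It tells the decoder to output $m$ on $[s,t)$ and then enter the state $(g\nu,t)$. We number the moves by positive integers.

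- For $k\ge1$ and $1\le b<2^k$, move $2(2^k+b)$ stops at time $\tau(b2^{-k})$ and uses

$$g=\frac12+2^{k-1}\big(q_{\tau(b2^{-k})}-q_{\tau((b-1)2^{-k})}\big).\tag{6}$$

  This is a test, because the clock advances by exactly $2^{-k}$ between the two times.
- For $r\ge1$, move $2r+1$ stops at time $S$ and uses the test $g_r$ supplied by Lemma 3 and Proposition 1. We fix one list for each pair $(\nu,X)$, and extend it by $g_r=1$ beyond its end.
- Every other move, including move $1$, stops at time $S$ and uses $g=1$.

If a move does not stop before time $n$, then $S=n$ and the decoder outputs $m$ until the end. Each stopping time and each test is determined by the data preceding that time, so all moves are causal.

### C.2 Choosing a move

Fix a path and a target $u$. Define

$$\Phi(\nu,s)\triangleq-\log\mathbb E_\nu e^{-\|u-\omega\|_{s,n}^2}\ge0.$$

**Proposition 2.** *At every state $(\nu,s)$, at least one of the following holds.*

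*(a) $S=n$ and $\|u-m\|_{s,n}^2\le32+4\Phi(\nu,s)$.*

*(b) Some move $(t,g)$, with number $i$, has $t<n$ and*

$$\log(2i)+\|u-m\|_{s,t}^2\le C\big(\Phi(\nu,s)-\Phi(g\nu,t)\big).$$

*Proof.* Let $\rho$ be the probability measure proportional to $e^{-\|u-\omega\|_{s,n}^2}\nu$. The decrease of $\Phi$ under a move $(t,g)$ is

$$G(t,g)\triangleq\Phi(\nu,s)-\Phi(g\nu,t)=\log\mathbb E_\rho\big[g\,e^{\|u-\omega\|_{s,t}^2}\big].\tag{7}$$

Dropping the exponential gives the first inequality below, and Jensen's inequality gives the second:

$$G(t,g)\ge\log\mathbb E_\rho g,\qquad G(t,1)\ge\mathbb E_\rho\|u-\omega\|_{s,t}^2.\tag{8}$$

Let $\beta(t)=\mathbb E_\rho q_t$. If $\beta(t)\le8$, the elements active at time $t$ have $\rho$-mass at least $1/2$. Each of them satisfies $\|u-m\|_{s,t}^2\le32+2\|u-\omega\|_{s,t}^2$. Averaging over them and using (8), we obtain

$$\beta(t)\le8\quad\Longrightarrow\quad\|u-m\|_{s,t}^2\le32+4G(t,1).\tag{9}$$

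**Case 1: $\beta(S)>8$.** Choose $T<S$ with $\beta(T)=8$. Then $a(T)<1$. For $k\ge0$, set

$$x_k=2^{-k}\lfloor2^ka(T)\rfloor,\qquad t_k=\tau(x_k).$$

We have $s=t_0\le t_1\le\dots\le T$. The nonnegative function $q_T-q_{t_k}$ has $\nu$-mean $a(T)-x_k\to0$. Since $d\rho/d\nu$ is bounded, $\beta(t_k)\to8$. Thus

$$\sum_{k\ge1}\big(\beta(t_k)-\beta(t_{k-1})\big)=8>3\sum_{k\ge1}2^{-k/2}.$$

Some $k$ therefore has $\beta(t_k)-\beta(t_{k-1})\ge3\cdot2^{-k/2}$. For this $k$ we have $x_k\ne x_{k-1}$, and so $x_k=x_{k-1}+2^{-k}$.

Take the move (6) with $b=2^kx_k$. It stops at $t_k<n$, and its number is $i<2^{k+2}$. By (8),

$$G(t_k,g)\ge\log\big(2^{k-1}\cdot3\cdot2^{-k/2}\big)\ge\frac k2\log2\ge\frac18\log(2i).$$

Since $g\ge1/2$, (7) also gives $G(t_k,1)\le G(t_k,g)+\log2$. By (9),

$$\|u-m\|_{s,t_k}^2\le32+4\log2+4G(t_k,g).$$

As $G(t_k,g)\ge\frac12\log2$, the last two displays prove (b).

**Case 2: $\beta(S)\le8$ and $S=n$.** Here $G(n,1)=\Phi(\nu,s)$, so (9) is statement (a).

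**Case 3: $\beta(S)\le8$, $S<n$ and $G(S,1)\ge1/20$.** By (9), move $1$ satisfies (b).

**Case 4: $\beta(S)\le8$, $S<n$ and $G(S,1)<1/20$.** By (9), $\|u-m\|_{s,S}^2\le33$. The projection $\Pi$ is $1$-Lipschitz, so (8) gives

$$\mathrm{Var}_\rho X\le\mathbb E_\rho\|\Pi(\omega-m)-\Pi(u-m)\|^2\le\mathbb E_\rho\|\omega-u\|_{s,S}^2<\frac1{20}.$$

Proposition 1 and (8) provide an index $r$ with $G(S,g_r)\ge c\log(2r)$. Hence move $2r+1$ satisfies (b). $\blacksquare$

### C.3 Proof of Theorem 4

A *message* is a finite, possibly empty, sequence $(i_1,\dots,i_p)$ of positive integers. The decoder starts at $(\mu,0)$ and performs these moves in order, halting if it reaches time $n$. When the message is exhausted, it outputs $m$ until the time $S$ of the current phase, and zero afterward.

Let $M$ be its output, and put $v_k=\int_{k-1}^kM(t)\,dt$. By causality, $v_k$ depends on the path only through $\epsilon_1,\dots,\epsilon_{k-1}$. Each message therefore defines a tree $\mathbf v$. By Jensen's inequality,

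$$\|u-\mathbf v(\epsilon)\|^2\le\|u-M\|_{0,n}^2.\tag{10}$$

Give the message the weight $\frac12\prod_{j\le p}(2i_j)^{-2}$. Since $\sum_{i\ge1}(2i)^{-2}<1/2$, the weights sum to at most one. Enumerate the messages by nonincreasing weight, and let $\mathbf v^\ell$ be the tree of the $\ell$th message. That message has weight at most $1/\ell$, so

$$\log\ell\le\log2+2\sum_{j\le p}\log(2i_j).\tag{11}$$

Now fix $\epsilon$ and $u$. As long as alternative (a) of Proposition 2 fails, append the move given by (b). Each such move lowers $\Phi$ by at least $(\log2)/C$. Since $\Phi\ge0$, after finitely many moves we reach a state where (a) holds, and we end the message there. Let $\Phi_{\mathrm{end}}$ be the potential of that state. Summing over the phases gives

$$\sum_{j\le p}\log(2i_j)+\|u-M\|_{0,n}^2\le C\big(\Phi(\mu,0)-\Phi_{\mathrm{end}}\big)+32+4\Phi_{\mathrm{end}}.$$

Since $0\le\Phi_{\mathrm{end}}\le\Phi(\mu,0)$, combining this with (10) and (11) proves (3). $\blacksquare$

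## D Covering numbers

Let $\mathcal G$ be the finite set of trees with labels in $\delta\mathbb Z\cap[0,1]$. Clipping labels to $[0,1]$ and rounding down maps every real tree $\mathbf v$ to a tree $\bar{\mathbf v}\in\mathcal G$ with

$$\|u-\bar{\mathbf v}(\epsilon)\|\le\|u-\mathbf v(\epsilon)\|+\delta\sqrt n\qquad\text{for all }u\in[0,1]^n\text{ and all }\epsilon.\tag{12}$$

**Proof of Theorem 3.** The uniform measure on a cover is a fractional cover of the same size. This gives the second inequality.

For the first, take a fractional $\delta$-cover of size $\gamma$, and let $\mu$ be its image in $\mathcal G$. Put $r=2\delta\sqrt n$. By (12), for every $f$ and $\epsilon$, with $u=f(\mathbf z(\epsilon))$, the set

$$B=\{\omega:\|u-\omega(\epsilon)\|\le r\}$$

has $\mu(B)\ge1/\gamma$.

Suppose $\gamma\ge4/3$, and apply Theorem 4 with $\lambda=(1+\log\gamma)/r^2$. The right side of (3) is at most $2C(1+\log\gamma)$. So some $\ell$ satisfies

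$$\log\ell\le2C(1+\log\gamma)\le10C\log\gamma,\qquad\|u-\mathbf v^\ell(\epsilon)\|^2\le2Cr^2.$$

The first $\lfloor\gamma^{10C}\rfloor$ trees therefore form a cover at scale $2\sqrt{2C}\,\delta$.

Suppose instead that $\gamma<4/3$. Let $\mathbf v$ take a $\mu$-median of the labels at each node. In each round $t$, the event $|u_t-\omega_t(\epsilon)|\ge|u_t-v_t(\epsilon)|$ has mass at least $1/2$, so its intersection with $B$ has mass at least $1/4$. Hence

$$\|u-\mathbf v(\epsilon)\|^2\le4\,\mathbb E_\mu\big[\mathbf 1_B\|u-\omega(\epsilon)\|^2\big]\le4r^2,$$

and this single tree is a $4\delta$-cover.

In both cases $\log N(C\delta)\le C\log\gamma$. Taking the infimum over $\gamma$ finishes the proof. $\blacksquare$

**Proof of Corollary 1.** Parts (a) and (b) follow from Theorems 2 and 3 applied at scale $\delta/C$.

For (c), write $R=\mathcal R_n(\mathcal F)$. If $R=0$, Theorem 1 shows that all the dimensions vanish, and (b) gives $N=1$. So assume $R>0$. For $\alpha\ge6R$, Theorem 1 forces $\mathrm{fat}_\alpha<n$, and therefore $\mathrm{fat}_\alpha\le32nR^2/\alpha^2$.

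Let $c$ be the constant in (b), and put $\delta_0=3R/c$. For $\delta\ge\delta_0$, part (b) gives

$$\log N(\delta)\le C\,\frac{nR^2}{\delta^2}\sum_{i\ge1}i4^{-i}\le C\,\frac{nR^2}{\delta^2}.$$

This also holds for $\delta>1$, where $N(\delta)=1$.

For $\delta<\delta_0$, take a $\delta\sqrt n$-net of the Euclidean ball of radius $\delta_0\sqrt n$ with at most $(3\delta_0/\delta)^n$ points. Add each of these vectors to each tree of a minimal $\delta_0$-cover. The resulting trees form a $\delta$-cover, so

$$\log N(\delta)\le C\,\frac{nR^2}{\delta_0^2}+n\log\frac{3\delta_0}\delta\le C\,\frac{nR^2}{\delta^2}+2n\,\frac{\delta_0^2}{\delta^2}.$$

Since $\delta_0=3R/c$, this proves (c). $\blacksquare$

**Proof of Theorem 5.** Given a minimal $\delta$-cover, let $\mathbf V$ be a member that covers $U$. Then $I(U;\mathbf V)\le\log N(\delta)$, which is the first inequality. In particular, $J=J(\delta)$ is finite.

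For the second inequality, put $\lambda=(1+J)/(4n\delta^2)$. For a probability measure $\mu$ on $\mathcal G$, define

$$\Psi_\mu(f,\epsilon)\triangleq-\log\mathbb E_{\omega\sim\mu}\,e^{-\lambda\|f(\mathbf z(\epsilon))-\omega(\epsilon)\|^2}.$$

Given $\pi$, choose an admissible $\mathbf V$ with $I(U;\mathbf V)\le J+1$, and let $\mu$ be the law of $\bar{\mathbf V}$. By (12), the mean squared error of $\bar{\mathbf V}$ is at most $4n\delta^2$. Apply Lemma 2 to the conditional law of $\bar{\mathbf V}$ given $U$, average over $U$, and use the data processing inequality:

$$\mathbb E_\pi\Psi_\mu(U)\le I(U;\bar{\mathbf V})+4\lambda n\delta^2\le2(1+J).$$

The left side is linear in $\pi$, and convex and continuous in $\mu$. By the minimax theorem, every finite set of pairs $(f,\epsilon)$ admits one $\mu$ with $\Psi_\mu\le2(1+J)$ on that set. The probability measures on $\mathcal G$ form a compact set, so one $\mu$ works for all pairs.

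Apply Theorem 4 to this $\mu$. For every $f$ and $\epsilon$, some $\ell$ satisfies

$$\log\ell\le3C(1+J),\qquad\|f(\mathbf z(\epsilon))-\mathbf v^\ell(\epsilon)\|^2\le12Cn\delta^2.$$

The trees with these indices form the required cover. $\blacksquare$
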